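# Gaussian Process Bandit Optimization from a Noisy Training Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit scheduling of the Thermodynamic Variational Objective (TVO) rewards a schedule with the difference between consecutive estimates of the log evidence. These rewards telescope, and so do their estimation errors, although the existing analysis treats the errors as independent. This paper determines the minimax regret when the errors telescope and the reward function is fixed. For the squared exponential kernel, expected regret is bounded, whereas independent errors force regret at least of order $\sqrt T$. For the Matérn-$\nu$ kernel in dimension $d$, we find the regret exponent for every $\nu$, with phase transitions at $d/2$, $d$ and $5d/2$. Up to the first, the noise costs only a constant factor. Beyond the last, the regret has exact order $\log^*T$, the iterated logarithm.

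## 1 Introduction

The TVO [14] bounds the log evidence of a latent variable model by a Riemann sum, whose discretization points form a "schedule". Nguyen et al. [16] choose this schedule during training with a Gaussian process (GP) bandit. Their reward is the improvement in the log evidence, so that the total reward telescopes to the overall improvement of the model. Population-based bandits [17] use the same device for other hyperparameters.

In this work, we ask what telescoping does to the noise. The learner measures the level of the training curve and then takes differences. Each measurement error therefore enters two consecutive rewards with opposite signs. *How small can the regret be if the learner exploits this?*

The neighboring problems are well understood. With independent errors, the Matérn minimax regret is $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ [11, 19], and every non-constant continuous kernel forces regret $\Omega(\sqrt T)$ [13]. Without noise, the Matérn regret has order $T^{1-\nu/d}$ for $\nu<d$ and is bounded for $\nu\ge d$ (see [3, 8, 12]). Linear bandits with dependent noise [1] or a stable hidden state [15] have guarantees of order $\sqrt T$, and [20] studies GP bandits that observe averages over regions. To our knowledge, the kernel bandit problem with a noisy running total has not been analyzed.

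Our main result gives its minimax regret up to constant factors for the squared exponential kernel and for Matérn kernels with $\nu\notin[d,5d/2]$. Inside that interval, it gives the regret up to logarithmic factors. The rates are polynomially smaller than the lower bounds for independent errors, for every $\nu$ and $d$.

Part of the gain is classical: holding one schedule for $n$ rounds and fitting a slope gives error $n^{-3/2}$. Our algorithm also uses the fact that a good round shifts the curve *permanently*. Many schedules can therefore be tested in a single measurement.

We recall the scheduling problem in §2 and state the feedback model in §3. We present the algorithm and main theorem in §4, and compare rates in §5. The remaining proofs are in the appendices.

## 2 The TVO and Its Bandit Reward

Let $p_\theta$ be the joint density of a generative model, $q_\phi$ its approximate posterior, and $\pi_\beta\propto q_\phi^{1-\beta}p_\theta^\beta$. For a schedule $x=(\beta_1,\dots,\beta_d)$ with $0=\beta_0\le\beta_1\le\dots\le\beta_{d+1}=1$,

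$$\mathrm{TVO}(x)=\sum_{j=0}^{d}(\beta_{j+1}-\beta_j)\,\mathbb E_{\pi_{\beta_j}}\Big[\log\frac{p_\theta}{q_\phi}\Big].$$

Here $d$ counts the free points of the schedule.

In round $t$, the method of [16] trains with a schedule $x_t$. It then computes an importance sampling estimate $Y_t$ of the log evidence, using a fixed fine partition. The reward $Y_t-Y_{t-1}$ is modeled by a GP with diagonal noise covariance. The spatial kernel is squared exponential and sorts its arguments, which amounts to restricting the domain to sorted schedules.

## 3 From Noisy Evidence to Telescoping Noise

We place the noise on the quantity that is measured. In round $t$, the learner chooses $x_t\in\mathcal D$ and observes

$$Y_t=\mathcal L_t+\xi_t,\qquad \mathcal L_t=\mathcal L_0+\sum_{u\le t}f(x_u),\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),\tag{1}$$

with $\sigma>0$ known. Hence $Y_t-Y_{t-1}=f(x_t)+\xi_t-\xi_{t-1}$. Each reward still has Gaussian noise of constant variance, and only the dependence between rewards has changed. Our algorithms do not use $\mathcal L_0$, and our lower bounds hold even when it is known to be zero.

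The function $f$ is fixed. This is the case without forgetting, in which the bound of [16] is sublinear.

The domain $\mathcal D\subset[0,1]^d$ is any compact convex set with nonempty interior, such as the set of sorted schedules. We take $f$ in the unit ball of the reproducing kernel Hilbert space $\mathcal H$ of a unit-variance kernel, so $|f|\le1$. For the Matérn-$\nu$ kernel, $\mathcal H$ is, up to equivalent norms, the restriction to $\mathcal D$ of the Sobolev space $H^s(\mathbb R^d)$ with $s=\nu+d/2$ [3].

The regret is the shortfall in the final value $\mathcal L_T$:

$$R_T=\sum_{t\le T}\big(\max_{\mathcal D}f-f(x_t)\big),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{\|f\|_{\mathcal H}\le1}\mathbb E R_T.$$

Policies may randomize and may know $T$. Constants $c,C$, and those in asymptotic notation, depend only on $\mathcal D$, the kernel and $\sigma$.

## 4 Minimizing Regret with Pooled Measurements

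We first show how to measure a linear combination of rewards (§4.1). We then use such measurements to estimate $f$ on any set of candidates without playing outside that set (§4.2). This leads to the regret guarantee in §4.3.

### 4.1 Ordering the Plays

Telescoping noise nearly cancels in a weighted sum whose weights change slowly in time. Arbitrary weights can be made to change slowly by sorting the plays and padding them with a *filler* schedule.

**Lemma 1.** *Let $z_0,\dots,z_n\in\mathcal D$, let $c_1,\dots,c_n\in[-1,1]$, and let $r,m\ge1$ be integers. By playing each of $z_1,\dots,z_n$ exactly $r$ times and the filler $z_0$ exactly $4m$ times, one can estimate $\sum_i c_if(z_i)$. Given the past, the error is a centered Gaussian of variance at most $4\sigma^2/(mr^2)$.*

*In particular, standard deviation at most $\eta$ can be attained:*

* *(a) for $\sum_ic_if(z_i)$, with at most $5n+8(\sigma n/\eta)^{2/3}$ plays, all among $z_1,\dots,z_n$;*
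* *(b) for $f(z_1)$, with one play of $z_1$ and $4\lceil4\sigma^2/\eta^2\rceil$ plays of any filler.*

*Proof.* Give the filler plays weights that move in steps of $1/m$ from $0$ up to $1$, down to $-1$, and up to $-1/m$. These $4m$ weights sum to zero. Insert $r$ plays of each $z_i$, with weight $c_i$, into the descending stretch so that it stays sorted.

Number the plays $1,\dots,P$, call their weights $a_u$, and put $a_{P+1}=0$. Since $a_1=0$, summation by parts gives

$$\sum_{u=1}^P(a_u-a_{u+1})Y_u=r\sum_ic_if(z_i)+\sum_{u=1}^P(a_u-a_{u+1})\xi_u.$$

The numbers $|a_u-a_{u+1}|$ are at most $1/m$ and sum to $4$, so their squares sum to at most $4/m$. Dividing by $r$ gives the estimate.

For (a), take $z_0=z_1$, $m=nr$ and $r=\lceil(4\sigma^2/(n\eta^2))^{1/3}\rceil$. For (b), take $n=r=1$. ∎

### 4.2 Pooling Across Scales

The cost in Lemma 1(a) is concave in $n$, which favors pooling. We combine it with CountSketch [4] and with repeated halving of the candidates, as in [7, 9].

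**Lemma 2.** *Let each of $\theta_1,\dots,\theta_N$ be a known combination of $O(1)$ values of $f$ on a set $A$, with coefficients in $[-1,1]$. Suppose that $\|\theta\|_2\le B$ for a known $B>0$. Let $\varepsilon>0$, $0<\delta\le1/2$ and $\kappa=\min\{N,\lceil B^2/\varepsilon^2\rceil\}$. Using at most*

$$C\log(\kappa/\delta)\big(N+\kappa^{1/3}(N/\varepsilon)^{2/3}\big)$$

*plays in $A$, one can obtain $\|\hat\theta-\theta\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

We apply this to the errors of local polynomial interpolation at each dyadic scale, which smoothness makes small in $\ell_2$. The interpolation nodes are barycentric spanners [2], so they can be chosen inside a set of any shape. Define

$$\alpha_1=\frac d\nu,\qquad\alpha_2=\frac23+\frac{2d}{3\nu},\qquad\alpha_3=\frac23+\frac ds,\qquad\alpha=\max_i\alpha_i.$$

The maximum is $\alpha_1$ for $\nu\le d/2$, is $\alpha_2$ for $d/2\le\nu\le d$, and is $\alpha_3$ for $\nu\ge d$. Also, $\alpha<1$ exactly when $\nu>5d/2$.

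**Proposition 3.** *Consider the Matérn-$\nu$ kernel. Let $A\subset\mathcal D$ be finite and nonempty, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Using at most $C\varepsilon^{-\alpha}\Lambda(\varepsilon,\delta)$ plays in $A$, one can find $g$ such that $\max_A|g-f|\le\varepsilon$ with probability at least $1-\delta$. Here $C$ does not depend on $A$, and*

$$\Lambda(\varepsilon,\delta)=\begin{cases}\log(1/\delta),&\nu<d,\\ \log^{7/3}(e/\varepsilon)\,\log(1/(\varepsilon\delta)),&\nu=d,\\ \log(1/(\varepsilon\delta)),&\nu>d.\end{cases}$$

We use this estimator within phased elimination [6, 11]. The unit ball of $\mathcal H$ is equicontinuous, so there is a finite net $A_0\subset\mathcal D$ with $\max_{A_0}f\ge\max_{\mathcal D}f-T^{-2}$ for every $f$ in the ball.

> **Algorithm 1: Elimination from a training curve**
>
> Input: horizon $T$, last phase $K$, failure probabilities $\delta_k$.
>
> 1. For $k=0,\dots,K$, with $\varepsilon_k=2^{-k}$:
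>    * Obtain $g_k$ from Proposition 3 applied to $(A_k,\varepsilon_k,\delta_k)$.
>    * Set $A_{k+1}=\{x\in A_k:g_k(x)\ge\max_{A_k}g_k-2\varepsilon_k\}$.
> 2. Play any point of $A_{K+1}$ from then on.
>
> Stop as soon as $T$ rounds have been used.

### 4.3 Regret Analysis

Write $\log^*T$ for the number of logarithms needed to bring $T$ down to at most $1$.

**Theorem 1.** *Under the feedback (1), the squared exponential kernel has $R_T^*=\Theta(1)$. The Matérn-$\nu$ kernel has*

$$R_T^*=\begin{cases}\Theta\big(T^{1-\nu/d}\big),&0<\nu\le d/2,\\[2pt] \Theta\big(T^{(2d-\nu)/(2\nu+2d)}\big),&d/2\le\nu<d,\\[2pt] \tilde\Theta\big(T^{(5d-2\nu)/(4\nu+8d)}\big),&d\le\nu<5d/2,\\[2pt] \Theta(\log^*T),&\nu>5d/2.\end{cases}$$

*At $\nu=5d/2$, we have $c\log^*T\le R_T^*\le C\log^2T$ for large $T$.*

The three polynomial rates all equal $T^{1-1/\alpha}$. For $d<\nu<5d/2$, the factor hidden in $\tilde\Theta$ lies between $c(\log T)^{1/2-1/\alpha}$ and $C(\log T)^{1/\alpha}$. At $\nu=d$, it lies between $c$ and $C(\log T)^{5/2}$.

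Each exponent reflects a different obstacle to finding a hidden peak. The learner must visit the peak ($\alpha_1$). Its visits must shift the curve by a detectable amount ($\alpha_2$). That shift must also be separated from the unknown rewards of the other schedules in the pool ($\alpha_3$).

The iterated logarithm comes from Lemma 1(b). Once an almost optimal filler is known, a single play of a bad schedule can rule it out with an error probability exponentially small in the amount of padding. The schedule must still be rechecked, but only after an exponentially longer time. These rechecks guard against rare events: for $\nu>5d/2$ and $\delta\le1/2$, we also obtain $R_T\le C\log(1/\delta)$ with probability at least $1-\delta$. With the squared exponential kernel, the rechecks can be made by extrapolation from near the optimum, and their total cost is finite.

## 5 Examples

The table gives minimax rates for $d=1$ and $d=4$, the two schedule sizes visualized in [16]. Logarithmic factors are omitted in the column for independent noise and in the entry $T^{1/7}$.

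| $d$ | Kernel | Independent noise | Telescoping noise | No noise |
|---|---|---|---|---|
| 1 | Matérn-1/2 | $T^{3/4}$ | $T^{1/2}$ | $T^{1/2}$ |
| 1 | Matérn-3/2 | $T^{5/8}$ | $T^{1/7}$ | $1$ |
| 1 | Matérn-7/2 | $T^{9/16}$ | $\log^*T$ | $1$ |
| 4 | Matérn-3/2 | $T^{11/14}$ | $T^{5/8}$ | $T^{5/8}$ |
| 4 | Matérn-5/2 | $T^{13/18}$ | $T^{11/26}$ | $T^{3/8}$ |
| any | Squared exponential | $T^{1/2}$ | $1$ | $1$ |

## 6 Conclusion

When rewards are differences of noisy evaluations, the dependence between their errors changes the order of the optimal regret. We have found the exponent for all Matérn kernels and shown that the regret is bounded for the kernel used in TVO scheduling. Logarithmic gaps remain for $d\le\nu\le5d/2$.

The model isolates evaluation noise. Real training also has a drifting reward function and optimizer noise that accumulates in $\mathcal L_t$. Our guarantees cover neither, and we report no experiments. Determining the rates when these effects are combined is a natural next step.

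## A Proofs for the Estimator

### A.1 Proof of Lemma 2

**One pass.** Let $S\subset\{1,\dots,N\}$. If $\kappa<N$, assign the indices in $S$ independently and uniformly to $256\kappa$ buckets. If $\kappa=N$, give each index its own bucket.

Draw independent uniform signs $\zeta_i$. Measure $\sum\zeta_i\theta_i$ over each nonempty bucket by Lemma 1(a), with $\eta=\varepsilon/16$. Estimate $\theta_i$ by $\zeta_i$ times the measurement of its bucket.

When $\kappa<N$, collisions contribute at most $B^2/(256\kappa)\le\varepsilon^2/256$ to the mean squared error. When $\kappa=N$, there are none. The measurement noise is conditionally centered and contributes at most $\varepsilon^2/256$. So the error exceeds $\varepsilon/4$ with probability at most $1/8$.

By concavity, a pass costs at most $C(|S|+\kappa^{1/3}(|S|/\varepsilon)^{2/3})$ plays. By Hoeffding's inequality, the median of $O(\log(1/\delta'))$ fresh passes errs by more than $\varepsilon/4$ at a given index with probability at most $\delta'$.

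**Halving.** Start with $S_0=\{1,\dots,N\}$. At stage $l\ge0$, compute these medians on $S_l$ with $\delta'_l=2^{-l}\delta/(32\kappa)$. If $|S_l|\le16\kappa$, output them on $S_l$ and output zero elsewhere. Otherwise, let $S_{l+1}$ hold the $\lceil|S_l|/2\rceil$ indices with the largest absolute estimates.

At a halving stage we have $\kappa<N$, so $\kappa\ge B^2/\varepsilon^2$. Thus at most $\kappa$ indices have $|\theta_i|>\varepsilon$, and at most $4\kappa\le|S_l|/4$ have $|\theta_i|>\varepsilon/2$. By a union bound and Markov's inequality, both of the following hold except with probability $(\kappa+4)\delta'_l$:

* every index of $S_l$ with $|\theta_i|>\varepsilon$ has absolute estimate above $3\varepsilon/4$;
* at most $|S_l|/4$ estimates err by more than $\varepsilon/4$.

In that case at most $|S_l|/2$ absolute estimates exceed $3\varepsilon/4$. Only indices with $|\theta_i|\le\varepsilon$ are therefore discarded.

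The final stage fails with probability at most $16\kappa\delta'_l$. The total failure probability is at most $16\kappa\sum_l\delta'_l\le\delta$. Since $|S_l|\le(2/3)^lN$, the total cost is at most

$$C\sum_{l\ge0}\big(l+\log(\kappa/\delta)\big)(2/3)^{2l/3}\big(N+\kappa^{1/3}(N/\varepsilon)^{2/3}\big),$$

which gives the stated bound. ∎

### A.2 Proof of Proposition 3

**Local approximation.** Extend $f$ to $\mathbb R^d$ with $\|f\|_{H^s}\le C$. At level $j$, partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$, with the partitions nested. Let $E_Q$ be the best uniform error in approximating $f$ on $Q$ by a polynomial of degree at most $\lfloor s\rfloor$.

The Bramble–Hilbert lemma, which also holds for fractional $s$ [5], together with Sobolev embedding and scaling, gives $E_Q\le C2^{-j\nu}|f|_{H^s(Q)}$. See also [12, Lemma 4]. The squared seminorms over one level sum to at most $C\|f\|_{H^s}^2$. Hence

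$$\sum_{Q\text{ at level }j}E_Q^2\le C2^{-2j\nu}.\tag{2}$$

**Interpolation inside $A$.** Let $v(x)\in\mathbb R^D$ list the monomials of degree at most $\lfloor s\rfloor$. For each cube $Q$ meeting $A$, choose $Z_Q\subset A\cap Q$ so that $v(Z_Q)$ is a basis of $\operatorname{span}v(A\cap Q)$ of largest volume. By Cramer's rule,

$$v(x)=\sum_{z\in Z_Q}\lambda^Q_z(x)v(z),\qquad|\lambda^Q_z(x)|\le1\qquad(x\in A\cap Q).$$

For $Q$ at level $j$ and $x\in A\cap Q$, define $I_ju(x)=\sum_z\lambda^Q_z(x)u(z)$. This operator reproduces polynomials of degree at most $\lfloor s\rfloor$ on $A\cap Q$, so $|f-I_jf|\le(D+1)E_Q$ there. Each $\lambda_z^Q(x)$ is linear in $v(x)$, so $I_ju$ agrees with such a polynomial on $A\cap Q$. Consequently $I_jI_{j-1}=I_{j-1}$.

Let $Z_j$ be the union of the sets $Z_Q$ at level $j$. Put $I_{-1}=0$, and let $\theta^{(j)}$ be the restriction of $f-I_{j-1}f$ to $Z_j$. Then

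$$I_Jf=\sum_{j=0}^JI_j\theta^{(j)},\qquad|Z_j|\le D2^{jd},\qquad\|\theta^{(j)}\|_2\le C2^{-j\nu}.$$

The last bound follows from (2), because each cube at level $j-1$ contains at most $2^dD$ points of $Z_j$. For $j=0$, it follows from $|f|\le1$. Each coordinate of $\theta^{(j)}$ combines at most $D+1$ values of $f$ on $A$, with coefficients in $[-1,1]$.

**Estimation.** By (2), we can choose $J$ with $2^{-J\nu}\asymp\varepsilon$ and $\max_A|f-I_Jf|\le\varepsilon/2$. Take weights $w_j\ge1$ with $\sum_{j=0}^J1/w_j\le3$. Estimate $\theta^{(j)}$ by Lemma 2, with accuracy $\varepsilon/(6Dw_j)$ and failure probability $\delta/(3w_j)$. Then $g=\sum_jI_j\hat\theta^{(j)}$ has error at most $\varepsilon$ with probability at least $1-\delta$.

The parameter of Lemma 2 satisfies $\kappa_j\le C\min\{2^{jd},w_j^22^{2\nu(J-j)}\}$. Level $j$ therefore costs at most

$$C\log\frac{3w_j\kappa_j}{\delta}\Big(2^{jd}+w_j^{4/3}\min\big\{2^{jd}\varepsilon^{-2/3},\ 2^{2j(d-\nu)/3}\varepsilon^{-4/3}\big\}\Big).\tag{3}$$

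* If $\nu<d$, take $w_j=(1+J-j)^2$. The logarithm is at most $C(1+J-j)\log(1/\delta)$. Use the second term of the minimum. Both powers of $2$ decay geometrically in $J-j$, so the sum is at most $C(\varepsilon^{-\alpha_1}+\varepsilon^{-\alpha_2})\log(1/\delta)$.
* If $\nu>d$, choose an integer $j_*$ with $2^{-j_*s}\asymp\varepsilon$, and take $w_j=(1+|j-j_*|)^2$. Both terms of the minimum have order $\varepsilon^{-\alpha_3}$ at $j_*$, and the minimum decays geometrically on either side. The sum is at most $C(\varepsilon^{-\alpha_1}+\varepsilon^{-\alpha_3})\log(1/(\varepsilon\delta))$.
* If $\nu=d$, take $w_j=J+1$. The sum is at most $C(J+1)^{7/3}\varepsilon^{-4/3}\log(1/(\varepsilon\delta))$. ∎

## B Proof of Theorem 1: Upper Bounds

### B.1 Matérn kernels with $\nu\le5d/2$

Call $A_k$ *good* if it contains a maximizer of $f$ over the net and all its points are within $8\varepsilon_k$ of that maximum in value. The set $A_0$ is good. If $A_k$ is good and $g_k$ has error at most $\varepsilon_k$, then the maximizer survives and every survivor is within $4\varepsilon_k$ of it. So $A_{k+1}$ is good.

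Start Algorithm 1 at a phase $k_0\le K$ from a good set. If the first failed estimate occurs in phase $k$, all later plays still lie in the good set $A_k$. Therefore

$$\mathbb ER_T\le\frac1T+C\sum_{k=k_0}^K\Big(\varepsilon_k^{1-\alpha}\Lambda(\varepsilon_k,\delta_k)+T\varepsilon_k\delta_k\Big)+4T\varepsilon_K.\tag{4}$$

**The case $\alpha>1$.** Set $b=0$, $10/3$ or $1$ according as $\nu<d$, $\nu=d$ or $\nu>d$. Take $k_0=0$, choose $K$ with $\varepsilon_K\asymp((\log T)^b/T)^{1/\alpha}$, and put $\delta_k=4^{k-K}/2$.

Then $\Lambda(\varepsilon_k,\delta_k)\le C(1+K-k)(\log T)^b$. The terms of (4) decay geometrically in $K-k$, giving

$$\mathbb ER_T\le CT\varepsilon_K\le CT^{1-1/\alpha}(\log T)^{b/\alpha}.$$

**The case $\alpha\le1$.** Take $K=\lceil2\log_2T\rceil$ and $\delta_k=T^{-2}$. Then

$$\mathbb ER_T\le\frac CT+C\log T\sum_{k=k_0}^K\varepsilon_k^{1-\alpha}.\tag{5}$$

With $k_0=0$, this gives $O(\log^2T)$ at $\nu=5d/2$.

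When $\alpha<1$, we may instead take $\delta_k=2^{-k-1}\delta$. All phases then succeed with probability at least $1-\delta$. On that event, $R_T\le C\sum_k\varepsilon_k^{1-\alpha}(k+\log(1/\delta))\le C\log(1/\delta)$, as claimed in §4.3.

### B.2 Matérn kernels with $\nu>5d/2$

Divide time into blocks of lengths $T_1,T_2,\dots$, and let $r_i$ be the expected regret in block $i$. Play arbitrarily in the first block. For block $i\ge2$, draw a filler $\hat x$ uniformly from the plays of block $i-1$. Its expected regret per play is $r_{i-1}/T_{i-1}$.

In block $i$, restart Algorithm 1 with horizon $T_i$ and the parameters of (5). Let $k_0$ be the first phase with $\varepsilon_{k_0}^{1-\alpha}\log T_i\le1$.

In each phase $k<k_0$, use the following estimator in place of Proposition 3. Construct $Z_J$ and $I_J$ as in §A.2 for the set $A_k$ and accuracy $\varepsilon_k$. Measure $f$ once at each point of $Z_J$ by Lemma 1(b), with filler $\hat x$ and

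$$\eta=\frac{\varepsilon_k}{2D\sqrt{6\log T_i}}.$$

Let $g_k$ be $I_J$ applied to these measurements. Each measurement errs by more than $\varepsilon_k/(2D)$ with probability at most $2T_i^{-3}$. If none does, $g_k$ has error at most $\varepsilon_k$.

The regret of the block has four parts.

* The early phases make polylogarithmically many measurements in $T_i$, so their failures contribute $O(1)$.
* When they succeed, the plays at the nodes cost $C\sum_k\varepsilon_k^{1-d/\nu}=O(1)$.
* They use at most $C\varepsilon_{k_0}^{-3}\log T_i\le C(\log T_i)^b$ plays of the filler, where $b=1+3/(1-\alpha)$.
* Given a good $A_{k_0}$, the rest of the block costs $O(1)$, by (5).

Thus

$$r_i\le C+C(\log T_i)^b\,\frac{r_{i-1}}{T_{i-1}}.$$

Take $T_i=\lceil\exp(T_{i-1}^{1/(2b)})\rceil$, with $T_1$ a sufficiently large constant. The coefficient of $r_{i-1}$ is then at most $1/2$, so the $r_i$ are uniformly bounded. Also $T_{i+2}\ge e^{T_i}$, so $O(\log^*T)$ blocks cover the horizon. ∎

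### B.3 The squared exponential kernel

Let $\ell$ be the lengthscale. Functions in the unit ball are $(1/\ell)$-Lipschitz. Since the spectral density is Gaussian, they also have extensions with $\|f\|_{H^{6d}}\le C$. Proposition 3 and (5) therefore apply with $s=6d$ and $\alpha=5/6$.

**Extrapolation.** Take any tensor grid in $[0,1]^d$ with $q$ distinct nodes per axis, and let $l_z$ be its Lagrange polynomials. We claim that

$$\Big|f(x)-\sum_zl_z(x)f(z)\Big|\le(1+e_q)^d-1\quad\text{on }[0,1]^d,\qquad e_q=\frac{(\sqrt2/\ell)^q}{\sqrt{q!}}.\tag{6}$$

In one dimension, differentiating the kernel shows that a unit-norm function $u$ satisfies $|u^{(q)}|\le\ell^{-q}\sqrt{(2q-1)!!}\le q!\,e_q$. By the Lagrange remainder formula, its interpolation error on $[0,1]$ is at most $e_q$. By duality, interpolating the one-dimensional feature map has error at most $e_q$ in norm. The feature map in dimension $d$ is a tensor product of $d$ such unit vectors. Expanding the product proves (6).

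**The policy.** Use blocks of length $T_i=2^i$, and play arbitrarily in a sufficiently large constant number of initial blocks. In each later block, choose the filler $\hat x$ as in §B.2, and let $k_0$ be the first phase with $\varepsilon_{k_0}\le i^{-18}$. Take $q=\lceil C\log i\rceil$, so that the bound in (6) is at most $\varepsilon_{k_0}$.

Fix an axis-parallel cube $Q_0\subset\mathcal D$ of side $a$. By convexity, $\hat x+i^{-2}(Q_0-\hat x)$ lies in $\mathcal D$. Place a grid of spacing $a/(qi^2)$ in this small cube. On $[0,1]^d$,

$$\sum_z|l_z|\le W:=q^d(qi^2/a)^{qd}=\exp(O(\log^2i)).$$

Measure each node once by Lemma 1(b), with filler $\hat x$ and $\eta=\varepsilon_{k_0}/(W\sqrt{6\log T_i})$. This takes $\exp(O(\log^2i))$ plays in total. Except with probability $2q^dT_i^{-3}$, the interpolant $g$ of the measurements satisfies $|g-f|\le2\varepsilon_{k_0}$ on $\mathcal D$.

The points of the net where $g$ is within $4\varepsilon_{k_0}$ of its maximum over the net then form a good set $A_{k_0}$. Run Algorithm 1 from this set for the rest of the block. By (5), this costs $O(i^{-2})$.

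Each node has regret at most that of $\hat x$ plus $Ci^{-2}$. Hence

$$r_i\le C(\log i)^d\,i^{-2}+\exp(O(\log^2i))\,2^{-i}\,r_{i-1}.$$

The last coefficient is eventually at most $1/2$, so $\sum_ir_i\le C$. ∎

## C Proof of Theorem 1: Lower Bounds

For the squared exponential kernel, take a non-constant $f$ in the unit ball. The expected first-round regrets under $f$ and $-f$ sum to $\max f-\min f>0$. Thus $R_T^*\ge c$.

For the rest of this appendix, fix a Matérn kernel and a policy. Let $T$ be large and $\mathcal L_0=0$. The history includes the policy's random seed.

For each $M$, place smooth bumps $\psi_1,\dots,\psi_M$ with disjoint supports in $\mathcal D$. They are copies of one function at scale $h\asymp M^{-1/d}$, with $0\le\psi_i\le1$ and $\max\psi_i=1$. For each fixed integer $m\ge0$, disjointness gives $\|\sum\theta_i\psi_i\|_{H^m}\le Ch^{d/2-m}\|\theta\|_2$. Interpolating between $m=0$ and an integer $m>s$ gives

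$$\Big\|\sum_i\theta_i\psi_i\Big\|_{\mathcal H}\le C_0M^{\nu/d}\|\theta\|_2.\tag{7}$$

Let $N_i$ count the plays in the support of $\psi_i$.

### C.1 A single peak

We use the construction of [3, 19]. Let $M\ge16$, $\varepsilon=M^{-\nu/d}/C_0$ and $n=\lfloor8T/M\rfloor$. Under $f=0$, some index $i$ has $\mathbb EN_i\le T/M$, and hence $\Pr(N_i\le n)\ge7/8$.

Compare $f=0$ with $f=\varepsilon\psi_i$. Stop the experiment when the policy selects the support of $\psi_i$ for the $(n+1)$th time, before it sees the outcome. The stopped history determines the event $\{N_i\le n\}$.

The conditional means of each observation differ by at most $n\varepsilon$. The Kullback–Leibler divergence between the stopped histories is therefore at most $Tn^2\varepsilon^2/(2\sigma^2)$. If this is at most $1/8$, Pinsker's inequality gives $\Pr(N_i\le n)\ge5/8$ under $\varepsilon\psi_i$. Since $n\le T/2$, the expected regret is at least $5T\varepsilon/16$.

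The condition holds for $M=9T$, because then $n=0$. It also holds for $M=\lceil CT^{3d/(2\nu+2d)}\rceil$ with $C$ large. These choices give

$$R_T^*\ge c\max\{T^{1-1/\alpha_1},\,T^{1-1/\alpha_2}\}.$$

### C.2 A peak in a random background

We now hide the peak among Gaussian coefficients, as in lower bounds for sparse recovery [18]. Set

$$\tau=\frac{M^{-s/d}}{10C_0},\qquad\varepsilon=8\tau\sqrt{\log M},\qquad Z\sim\mathcal N(0,\tau^2I_M).$$

Let $f=\sum_j\theta_j\psi_j$. Write $P_0$ for the law of the history when $\theta=Z$, and $P_i$ for its law when $\theta=Z+\varepsilon\mathbf e_i$. Put

$$\Phi_t=\sum_{u\le t}(\psi_j(x_u))_{j\le M},\qquad G=\sum_{t\le T}\Phi_t\Phi_t^\top,\qquad\Sigma=(\tau^{-2}I+\sigma^{-2}G)^{-1}.$$

**The divergence.** We have $Y_t=\langle\Phi_t,\theta\rangle+\xi_t$. Given any history, the two posteriors of $\theta$ are Gaussian with covariance $\Sigma$, and their means differ by $\varepsilon\Sigma\mathbf e_i/\tau^2$. The divergence between the joint laws of $\theta$ and the history equals that between the priors, namely $\varepsilon^2/(2\tau^2)$. The chain rule therefore gives

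$$\mathrm{KL}(P_0\|P_i)=\frac{\varepsilon^2}{2\tau^2}\,\mathbb E_0\Big[1-\frac{\Sigma_{ii}}{\tau^2}\Big].\tag{8}$$

**A running total explores few directions.** Let $b=\lceil(\sigma/\tau)^{2/3}\rceil$, and let $V$ be the span of $\Phi_b,\Phi_{2b},\dots$. Then $\dim V\le T/b$. Each increment of $\Phi_t$ has norm at most $1$, so every $\Phi_t$ is within distance $b-1$ of $V$.

The matrix $I-\Sigma/\tau^2$ is bounded above by both $I$ and $\tau^2G/\sigma^2$. Using the first bound on $V$ and the second on $V^\perp$, we get, for every history,

$$\operatorname{tr}(I-\Sigma/\tau^2)\le\frac Tb+\frac{\tau^2}{\sigma^2}T(b-1)^2\le2T(\tau/\sigma)^{2/3}.$$

By (8), the average divergence over $i$ is at most $CTM^{-1-2s/(3d)}\log M$. Choose $M=\lceil C'(T\log T)^{3d/(3d+2s)}\rceil$, with $C'$ large enough that this is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_i$ is at most $1/4$.

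**The regret.** At most one index has $N_i>T/2$. The average of $P_i(N_i\le T/2)$ is therefore at least $3/4-1/M$.

The event $\{\|Z\|_\infty\le\varepsilon/4,\ \|Z\|_2\le2\tau\sqrt M\}$ fails with probability $O(1/M)$. On this event, $\theta=Z+\varepsilon\mathbf e_i$ has norm at most $10\tau\sqrt M$, so $f$ lies in the unit ball by (7). Also, every play outside the support of $\psi_i$ costs at least $\varepsilon/2$.

For uniform $i$, then, with probability at least $1/2$ the function is admissible and $R_T\ge T\varepsilon/4$. It follows that

$$R_T^*\ge T\varepsilon/8\ge cT^{1-1/\alpha_3}(\log T)^{1/2-1/\alpha_3}.$$

### C.3 The iterated logarithm

We use a change of measure in the manner of [10]. The alternative is chosen so that its effects on the running total nearly cancel.

Take five bumps, and write $\mathbf u_\varphi=(\cos\varphi,\sin\varphi)$ and $\Psi=(\psi_1-\psi_2,\ \psi_3-\psi_4)$. Define

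$$f_\circ=\gamma\psi_5,\qquad f_\varphi=f_\circ+3\gamma\langle\Psi,\mathbf u_\varphi\rangle.$$

Choose the constant $0<\gamma\le1/3$ so that all these functions lie in the unit ball, and call the corresponding laws $P_\circ$ and $P_\varphi$.

Let $U$ be the union of the first four supports. Under $f_\circ$, each play in $U$ costs $\gamma$. Since $\max f_\varphi\ge3\gamma/\sqrt2>2\gamma$, each play outside $U$ costs at least $\gamma$ under $f_\varphi$.

**Claim.** *Let $t$ exceed a sufficiently large constant, and suppose $t'=\lceil e^{t^4}\rceil\le T$. Let $E$ be the event that $U$ is not played during $(t,t']$. If $P_\circ(E)\ge1/2$, then some $f_\varphi$ has expected regret at least $t$.*

*Proof.* Put $S_u=\sum_{v\le u}\Psi(x_v)$, so that $\|S_u\|\le u$. Let

$$E_\varphi=E\cap\big\{|\langle S_t,\mathbf u_\varphi\rangle|\le1/\sqrt{t'}\big\}.$$

For fixed $S_t$, a uniform angle satisfies this inequality with probability at least $1/(2t\sqrt{t'})$. By Fubini's theorem, some fixed $\varphi$ has $P_\circ(E_\varphi)\ge1/(4t\sqrt{t'})$.

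The conditional means of $Y_u$ under the two functions differ by $m_u=3\gamma\langle S_u,\mathbf u_\varphi\rangle$, which is determined before $\xi_u$ is drawn. On $E_\varphi$,

$$V:=\sigma^{-2}\sum_{u\le t'}m_u^2\le\frac{t^3+1}{\sigma^2}\le V_0:=\frac{2t^3}{\sigma^2}.$$

Under $P_\varphi$, the likelihood ratio $dP_\circ/dP_\varphi$ of the first $t'$ rounds is $L=e^{-W-V/2}$, where $W=\sigma^{-2}\sum_{u\le t'}m_u\xi_u$. The variable $e^{-3W-9V/2}$ has mean one, so $\mathbb E_\varphi[L^3\mathbf 1_{E_\varphi}]\le e^{3V_0}$. Hölder's inequality gives

$$P_\circ(E_\varphi)\le e^{V_0}P_\varphi(E_\varphi)^{2/3}.$$

The expected regret under $f_\varphi$ is therefore at least

$$\gamma(t'-t)P_\varphi(E_\varphi)\ge\frac\gamma2\,(4t)^{-3/2}\,e^{-3t^3/\sigma^2}\,(t')^{1/4}\ge t.\qquad∎$$

Now put $t_0=\log^*T$ and $t_{i+1}=\lceil e^{t_i^4}\rceil$. For large $T$ we have $t_{i+1}\le\exp(\exp t_i)$. So at least $\frac12(\log^*T-\log^*t_0)-1$ of the intervals $(t_i,t_{i+1}]$ end by time $T$.

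If the hypothesis of the claim holds for one of these intervals, some $f_\varphi$ has expected regret at least $\log^*T$. Otherwise, each interval contributes at least $\gamma/2$ to the expected regret under $f_\circ$. In both cases the worst-case expected regret is at least $c\log^*T$, for every $\nu$.

Together with Appendix B, the bounds of §§C.1–C.3 prove Theorem 1. ∎
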